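# Projected Gradient Descent for Structured LQR: The Worst-case Iteration Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time Linear-Quadratic-Regulator (LQR) problem with $n$ states and a feedback gain that has only $d$ free entries. Bu, Mesbahi, Fazel and Mesbahi showed that projected gradient descent with stepsize $1/L$ finds an $\varepsilon$-stationary gain in $O(L\varepsilon^{-2})$ iterations. We determine how far this guarantee can be improved. Normalize the initial cost gap and the width of the initial sublevel set to be at most one. For every fixed $d\ge2$, small $\varepsilon$, and $n\ge C_d\log(1/\varepsilon)$, we prove that the worst-case number of iterations, divided by $L$, is
$$\Theta_d\big(\min\{\varepsilon^{-2},\ n^{d-1}\varepsilon^{-1}\}\big).$$
When $d$ may grow, the order $\varepsilon^{-2}$ is attained with only $O(\log^2(1/\varepsilon))$ states. The slow instances have identity weights, a diagonal gain, a convex set of stabilizing gains, and a single, nondegenerate stationary point. Their system matrices may have exponentially large entries. With entries bounded in terms of $\delta>0$ alone, and polylogarithmic dimension and initial cost, we still obtain $\Omega(\varepsilon^{-2+\delta})$ iterations. On these instances, every method that moves along straight segments inside the initial sublevel set needs $\Omega(\varepsilon^{-1+\delta})$ steps.

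**Keywords:** Linear quadratic regulators; structured feedback; projected gradient descent; iteration complexity

## 1 Introduction

The LQR problem is classically solved through a Riccati equation, but its cost can also be minimized directly over the feedback gain. Although nonconvex, this cost is gradient dominated, and gradient descent converges linearly to the optimal gain [1, 2]. The direct approach is most useful when the gain must follow a sparsity pattern, as in networked control, since the Riccati equation then no longer applies. Projected gradient descent was proposed for such problems in [3]. Bu, Mesbahi, Fazel and Mesbahi [2, §7] supplied a stepsize that keeps the iterates stabilizing. They proved that the smallest squared gradient norm after $N$ iterations is $O(1/N)$, so that $O(\varepsilon^{-2})$ iterations produce an $\varepsilon$-stationary gain.

The same rate was later established for static output feedback [4, 5]. An accelerated method with complexity $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ is given in [6] for continuous-time output feedback, and a Newton-type method for linearly constrained gains in [7]. The known negative results concern global questions. The feasible set can have exponentially many components [8], one component can contain several local minima [4], and output feedback stabilization is NP-hard [9, 10]. These results do not bound the time needed to reach a stationary point.

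General optimization theory points in two directions. For arbitrary smooth functions the exponent $2$ cannot be improved [11, 12], even in fixed dimension [13], but the hard functions in these works are not LQR costs. On the other hand, Josz [14] shows that for each fixed definable function with bounded gradient trajectories, and small enough stepsizes, the smallest gradient norm is $o(1/N)$. This suggests the exponent $1$, with a constant that depends on the instance in an unspecified way.

In this paper we show that both exponents occur for structured LQR, and we locate the transition. With $n$ states and a fixed number $d$ of free entries, the rate in [2] is exact down to accuracy $\varepsilon\asymp n^{-(d-1)}$. Below that accuracy, and down to one that is exponentially small in $n$, the correct order is $n^{d-1}/\varepsilon$. To our knowledge, neither a matching lower bound for the rate in [2] nor this dependence on $n$ was known. The slow instances have none of the defects listed above: the feasible set is a cube and the global minimizer is the only stationary point.

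Both bounds come from the length of the trajectory. For the upper bound we adapt the talweg method of D'Acunto and Kurdyka [15], developed for gradient flows of definable functions and polynomials, to the discrete iteration and the rational LQR cost. For the lower bound we use a valley formed by composing oscillating polynomials. This idea comes from Nesterov's Chebyshev–Rosenbrock function, whose long descent paths were studied by Jarre [16]; see also [15]. Two further ingredients are needed here. First, we realize such a valley inside an LQR cost, with a number of states *linear* in the degree of the polynomials; this yields the exponent $d-1$. Second, we use polynomials with almost the least slope that their oscillations allow. The gradient then stays comparable to the average slope of the valley, which yields the exponent $2$.

Notation is collected in §2, and the results are stated in §3. The upper bound is proved in §4 and the lower bound in §5. We close with open questions in §6.

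## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a gain or gradient, and the operator norm of a Hessian. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. A *curve* is a smooth embedded one-dimensional manifold, not necessarily connected. Besides Sard's theorem, we use three standard facts.

**Proposition 2.1.**

(a) A subset of $\mathbb R^q$, $q\ge1$, defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{q-1}$ connected components.

(b) If $\Gamma$ is a curve with arclength $s$, $h:\Gamma\to\mathbb R$ is smooth, and $w\ge0$ is continuous on $\Gamma$, then
$$\int_\Gamma w\,\Big|\frac{dh}{ds}\Big|\,ds=\int_{\mathbb R}\sum_{x\in h^{-1}(t)}w(x)\,dt .$$

(c) If a polynomial of degree at most $m\ge1$ is bounded by one on $[-1,1]$, then the absolute values of its coefficients sum to at most $e^{O(m)}$.

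Part (a) is Milnor's bound [17], part (b) is the area formula, and part (c) follows by expanding in Chebyshev polynomials.

## 3 Problem Setup and its Worst-case Complexity

### 3.1 Structured LQR

Consider $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb R^n$ and $u(t)=-Kx(t)$. Let $Q,R,\Sigma\succ0$. When $A_K=A-BK$ is Schur stable, the LQR cost is
$$f(K)=\operatorname{Tr}\big((Q+K^\top RK)Y\big),\qquad Y=A_KYA_K^\top+\Sigma .$$
Let $\mathcal U\cong\mathbb R^d$ be the space of gains supported on $d$ prescribed entries. Let $\mathcal K$ be its open subset of stabilizing gains, and put $g=f|_{\mathcal K}$. The function $g$ is analytic and has compact sublevel sets [2, §3.4 and §7]. Its gradient is the orthogonal projection of $\nabla f$ onto $\mathcal U$. A gain is *$\varepsilon$-stationary* if $\|\nabla g(K)\|\le\varepsilon$.

An *instance* consists of these data and an initial gain $K_0\in\mathcal K$ with $\nabla g(K_0)\neq0$.

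### 3.2 Projected gradient descent

The iteration is
$$K_{j+1}=K_j-\eta_j\nabla g(K_j),\tag{1}$$
and it stops if the gradient vanishes. Put
$$S_j=\{K\in\mathcal K:g(K)\le g(K_j)\},\qquad L_j=\max_{S_j}\|\nabla^2g\|,\qquad L=L_0 .$$
We call the stepsizes *admissible* if $0<\eta_j\le1/L_j$. This includes the constant stepsize $1/L$ of [2, Lemma 7.5] and the re-estimated stepsizes of [2, Remark 7.10]. The next lemma is essentially [2, Lemma 7.4].

**Lemma 3.1.** For admissible stepsizes, the segment $[K_j,K_{j+1}]$ lies in $S_j$, the gradient on it has norm at most $2\|\nabla g(K_j)\|$, and
$$g(K_j)-g(K_{j+1})\ge\tfrac12\eta_j\|\nabla g(K_j)\|^2.\tag{2}$$

*Proof.* Let $t_*$ be the largest number such that $K_j-t\nabla g(K_j)\in S_j$ for all $t\in[0,t_*]$. It is positive, and it is finite by compactness. The cost at $t_*$ equals $g(K_j)$, so Taylor's theorem gives $0\le-t_*+L_jt_*^2/2$. Hence $t_*\ge2/L_j$. The Hessian bound $L_j$ therefore holds on the whole segment, which gives both estimates. ∎

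### 3.3 The worst case

Let $N_\varepsilon$ be the index of the first $\varepsilon$-stationary iterate when $\eta_j=1/L$. Define the cost gap and the width of the initial sublevel set by
$$\Delta=g(K_0)-\min g,\qquad \varrho=\max_{K,K'\in S_0}\ \max_{a,b}|K_{ab}-K'_{ab}| .$$
We call an instance *benign* if it has all of the following properties:

- $B=Q=R=\Sigma=I$, and $A$ is nilpotent;
- the free entries lie on the diagonal, and $\mathcal K$ is the cube on which each of them ranges over $(-1,1)$;
- $g$ has exactly one stationary point, and its Hessian there is positive definite.

**Theorem 3.2.** There are absolute constants $c,C>0$ for which the following hold.

(a) Every instance with $n$ states and $d$ free entries satisfies, for all $\varepsilon>0$,
$$N_\varepsilon\le L\min\Big\{\frac{2\Delta}{\varepsilon^2},\ \frac{4d\,(56nd)^{d-1}\varrho}{\varepsilon}\Big\}.$$

(b) Let $d\ge2$, $0<\varepsilon\le1/12$ and $n\ge Cd\,(d+\log(1/\varepsilon))$. There is a benign instance with at most $n$ states, at most $d$ free entries, $\Delta\le1$ and $\varrho\le1$, such that
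$$N_\varepsilon\ge cL\min\Big\{\frac1{\varepsilon^2},\ \frac{(cn/d^2)^{d-1}}{\varepsilon}\Big\}.$$
In this instance, every polygonal path in $S_0$ from $K_0$ to an $\varepsilon$-stationary gain has at least $c\min\{\varepsilon^{-1},(cn/d^2)^{d-1}\}$ segments.

For fixed $d$, the two bounds agree up to a constant factor. Now take $d=\lceil\log_2(1/\varepsilon)\rceil+1$ and let $n$ be a sufficiently large constant multiple of $d^2$. Then the order $L\varepsilon^{-2}$ is attained, up to an absolute constant, with $O(\log^2(1/\varepsilon))$ states.

**Remark 3.3.** The conditions $\Delta,\varrho\le1$ only fix units. Scaling $\Sigma$ rescales the cost, and replacing $(B,R)$ by $(B/\beta,R/\beta^2)$ rescales the gain. With $\varepsilon$ rescaled accordingly, $N_\varepsilon$, $L\Delta/\varepsilon^2$ and $L\varrho/\varepsilon$ do not change.

Theorem 3.2 places no restriction on the size of $A$, and in part (b) its entries may be exponentially large in $n$. Bounded entries cost an arbitrarily small loss in the exponent of $\varepsilon$.

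**Theorem 3.4.** There is an absolute constant $c>0$ with the following property. For $0<\delta\le1$ and $0<\varepsilon\le1/12$, there is a benign instance with $O_\delta(\log^2(1/\varepsilon))$ states, entries of $A$ of size $O_\delta(1)$, and $g(K_0)=O_\delta(\log^4(1/\varepsilon))$, such that:

(a) iteration (1), with any admissible stepsizes, needs at least $c\,\varepsilon^{-2+\delta}$ steps to reach an $\varepsilon$-stationary gain;

(b) every polygonal path in $S_0$ from $K_0$ to such a gain has at least $c\,\varepsilon^{-1+\delta}$ segments.

Thus the exponent $2$ in [2] cannot be lowered, even at the price of a factor polynomial in the dimension, the initial cost and the norms of the data. Part (b) does not depend on the search directions. It applies to natural gradient, quasi-Newton and Newton steps, provided that the segment of each step stays in $S_0$.

## 4 Length of Trajectories on $\mathcal K$

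In this section we prove Theorem 3.2(a), through a bound on the distance that the iterates travel.

**Theorem 4.1.** For every instance and all admissible stepsizes,
$$\sum_j\|K_{j+1}-K_j\|\le4d\,(56nd)^{d-1}\varrho .$$

The Lyapunov equation has $n^2$ unknowns. Nevertheless, the degree of the cost in each free entry is only linear in $n$.

**Lemma 4.2.** Let $k_1,\dots,k_d$ be the free entries. Then $g=p_1/p_2$, where $p_1,p_2$ are polynomials in $k$ of degree at most $4nd$, and $p_2\ne0$ on $\mathcal K$.

*Proof.* Put $H=I-A_K\otimes A_K$, and take
$$p_2=\det H,\qquad p_1=\operatorname{vec}(Q+K^\top RK)^\top\operatorname{adj}(H)\operatorname{vec}(\Sigma).$$
If $k_i$ occupies position $(a,b)$, then $A_K=A'-k_i\beta e_b^\top$, where $\beta=Be_a$ and $A'$ does not involve $k_i$. The terms of $H$ that involve $k_i$ have range in the fixed space $\beta\otimes\mathbb R^n+\mathbb R^n\otimes\beta$, whose dimension is at most $2n-1$.

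Hence, for a constant invertible matrix $U$, at most $2n-1$ rows of $UH$ depend on $k_i$, each at most quadratically. It follows that $\det H$ and $\operatorname{adj}(H)=\operatorname{adj}(UH)U/\det U$ have degree at most $4n-2$ in $k_i$. Thus $p_1$ and $p_2$ have degree at most $4n$ in each variable. ∎

Next we show that few level sets contain a point of small gradient. Define
$$\phi(t)=\min\{\|\nabla g(K)\|:g(K)=t\},$$
with $\phi(t)=\infty$ if the level set is empty. By compactness of the sublevel sets, $\phi$ is lower semicontinuous. The argument below follows the method of [15].

**Lemma 4.3.** We have
$$\int_{\min g}^{g(K_0)}\frac{dt}{\phi(t)}\le d\,(56nd)^{d-1}\varrho .$$

*Proof.* Let $\mathcal O=\{K\in\mathcal K:g(K)<g(K_0),\ \nabla g(K)\ne0\}$ and $G=\|\nabla g\|^2$. By Sard's theorem, the map
$$\mathcal O\times\mathbb R\to\mathbb R^d,\qquad (K,\lambda)\mapsto\nabla G(K)-\lambda\nabla g(K),$$
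has arbitrarily small regular values $v$. The preimage of such a $v$ is a curve. It lies in the graph of the smooth function $\lambda=\langle\nabla G-v,\nabla g\rangle/G$. Its projection
$$\Gamma=\{K\in\mathcal O:\ \nabla G(K)-v\text{ is a multiple of }\nabla g(K)\}$$
is therefore also a curve.

We first bound the length of $\Gamma$. Within $\mathcal O$, it is the common zero set of the $2\times2$ minors of $[\nabla G-v,\ \nabla g]$. By Lemma 4.2, $p_2^5(\nabla G-v)$ and $p_2^2\nabla g$ are polynomial, of degrees at most $20nd$ and $8nd$. Hence $\Gamma=\mathcal O\cap\mathcal Z$, where $\mathcal Z$ is defined by equations of degree at most $28nd$.

Almost every $t$ is a regular value of $k_i|_\Gamma$. For such $t$, since $\mathcal O$ is open, each point of $\Gamma\cap\{k_i=t\}$ is isolated in $\mathcal Z\cap\{k_i=t\}$. By Proposition 2.1(a) there are at most $(56nd)^{d-1}$ such points; for $d=1$ this is trivial. Each $k_i$ ranges over an interval of length at most $\varrho$, so Proposition 2.1(b) gives
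$$\operatorname{length}(\Gamma)\le\sum_{i=1}^d\int_\Gamma\Big|\frac{dk_i}{ds}\Big|\,ds\le d\,(56nd)^{d-1}\varrho .$$

Now let $t<g(K_0)$ be a regular value of $g$ with a nonempty level set. This level set is a compact subset of $\mathcal O$. A minimizer of $G-\langle v,\cdot\rangle$ on it belongs to $\Gamma$, by the Lagrange condition, and satisfies $G\le\phi(t)^2+\varrho\|v\|_1$. Since $|dg/ds|\le\sqrt G$, Proposition 2.1(b) and Sard's theorem yield
$$\operatorname{length}(\Gamma)\ge\int_\Gamma\frac{|dg/ds|}{\sqrt G}\,ds\ge\int_{\min g}^{g(K_0)}\frac{dt}{\sqrt{\phi(t)^2+\varrho\|v\|_1}} .$$
Let $v\to0$ and apply Fatou's lemma. ∎

*Proof of Theorem 4.1.* Every value $t\in[g(K_{j+1}),g(K_j)]$ is attained on the segment $[K_j,K_{j+1}]$. Lemma 3.1 gives $\phi(t)\le2\|\nabla g(K_j)\|$ for these values. By (2),
$$\int_{g(K_{j+1})}^{g(K_j)}\frac{dt}{\phi(t)}\ge\tfrac14\eta_j\|\nabla g(K_j)\|=\tfrac14\|K_{j+1}-K_j\| .$$
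Sum over $j$ and use Lemma 4.3. ∎

*Proof of Theorem 3.2(a).* Each of the first $N_\varepsilon$ steps lowers the cost by at least $\varepsilon^2/(2L)$, which gives the first bound. Each also has length at least $\varepsilon/L$, so Theorem 4.1 gives the second. ∎

## 5 Slow Instances with a Single Stationary Point

Theorems 3.2(b) and 3.4 follow from one family of instances. Throughout this section, let $d\ge2$ and $0<\nu\le1/4$, and let $D_1,\dots,D_{d-1}\in[3,D]$ be odd integers. Put
$$P=\prod_{i=1}^{d-1}D_i,\qquad\bar P=(1+2\nu)^{d-1}P,$$
and assume $0<\varepsilon\le1/(2\bar P)$. In particular, $d\le P\le1/\varepsilon$ and $\varepsilon\le1/6$.

**Theorem 5.1.** For an absolute constant $C_1$, there is a benign instance with $d$ free entries and $n\le C_1d\,(D/\nu+\log(1/\varepsilon))$ states that has the following properties.

(a) $\Delta\le2\varepsilon\bar P\le1$ and $\varrho\le1$. The entries of $A$ are bounded by $e^{O(D/\nu)}$, and $g(K_0)\le e^{O(D/\nu)}n^2$.

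(b) Every polygonal path in $S_0$ from $K_0$ to an $\varepsilon$-stationary gain has length at least $P/10$ and has at least $P/10$ segments.

(c) If (1), with admissible stepsizes, reaches an $\varepsilon$-stationary gain $K_N$, then
$$N\ge\sum_{j<N}\eta_j\ge\frac{P^2}{400\,\varepsilon\bar P}.$$

The idea is as follows. The cost ties each gain $k_{i+1}$ to a zigzag function of $k_i$, so that one sweep of $k_i$ forces $D_i$ sweeps of $k_{i+1}$. A further term pulls $k_1$ toward zero. Any substantial progress in $k_1$ then requires about $P$ sweeps of $k_d$.

### 5.1 A winding valley in the LQR cost

We begin with the zigzag functions, which are constructed in Appendix A. The *nodes of level $i$* are the $D_i+1$ points $l/(4D_i)$ with $l$ odd and $|l|\le D_i$. They lie in $[-\frac14,\frac14]$ and include its endpoints.

**Proposition 5.2.** Let $m=\lceil530D/\nu\rceil$. For each $i<d$ there is an odd polynomial $T_i$ of degree at most $m$ such that
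$$|T_i|\le\tfrac5{16},\qquad|T_i'|\le(1+\nu)D_i\qquad\text{on }[-1,1].$$
Its values at successive nodes of level $i$ alternate in sign and have magnitude at least $\frac14+\frac\nu8$.

Set $\omega=512/\nu^2$ and $\tau=16\varepsilon\bar P\le8$.

**Lemma 5.3.** There is a nilpotent $A$ of size $n\le C_1d\,(D/\nu+\log(1/\varepsilon))$ with the following property. Take $B=Q=R=\Sigma=I$, and let the free entries of $K$ be $d$ suitable diagonal entries $-k_1,\dots,-k_d$. Then $\mathcal K=(-1,1)^d$, and
$$g(k)=g(0)+\tau k_1^2+\omega\sum_{i=1}^{d-1}\frac{(k_{i+1}-T_i(k_i))^2}{1-k_ik_{i+1}}+\sum_{i=1}^db_i(k_i).\tag{3}$$
Here $b_i(0)=0$, the derivative $b_i'(x)$ has the sign of $x$ on $(-1,1)$, and
$$|b_i'(x)|\le\varepsilon^8|x|\qquad\text{for }|x|\le\tfrac12 .\tag{4}$$
The entries of $A$ are bounded by $e^{O(m)}$, and $g(0)\le e^{O(m)}n^2$.

*Proof.* **The network.** Let $M>2m$ be an even integer, fixed at the end of the proof. Since $T_i(0)=0$,
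$$\gamma_i(x)=\frac\omega2\Big(T_i(x)^2-\frac{2T_i(x)}x\Big)=\sum_{l=0}^{2m}\gamma_{i,l}x^l$$
is a polynomial. Let $q_i(x)=\sum_{l<M}q_{i,l}x^l$, for $i\le d$, be polynomials that we choose below.

For each $i\le d$, the network has a delay line $s_{i,0},\dots,s_{i,M}$, a controlled state $\xi_i$, and a state $z_i$. For each $i<d$ it also has a state $y_i$. Thus $n=d(M+4)-1$. The closed loop $x^+=(A-K)x$ is
$$
\begin{aligned}
s_{i,0}^+&=0,\qquad s_{i,l+1}^+=s_{i,l},\\
\xi_i^+&=k_i\xi_i+s_{i,0}+\sum_{l=0}^{2m}\gamma_{i-1,l}\,s_{i-1,l}+\frac\omega2\,s_{i+1,2},\\
y_i^+&=\xi_i+\xi_{i+1},\\
z_i^+&=\xi_i+\sum_{l<M}q_{i,l}\,s_{i,l+1},
\end{aligned}
$$
where terms referring to lines $0$ and $d+1$ are omitted. With the delay lines listed first and the states $y_i,z_i$ last, $A-K$ is triangular. Its diagonal consists of the $k_i$ and zeros. Hence $A$ is nilpotent and $\mathcal K=(-1,1)^d$.

**The covariances.** Add independent white noise of unit variance to every state equation. Then $Y$ is the stationary covariance, and
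$$g=\mathbb E\|x\|^2+\sum_ik_i^2\,\mathbb E\xi_i^2 .$$
Distinct delay lines are independent. Within one line,
$$\mathbb E[s_{i,l}(t)\,s_{i,l'}(t')]=\begin{cases}1+\min\{l,l'\},&t-l=t'-l',\\0,&\text{otherwise.}\end{cases}\tag{5}$$
Write the equation of $\xi_i$, including its noise, as $\xi_i^+=k_i\xi_i+v_i$. Then $\xi_i(0)=\sum_{a\ge0}k_i^av_i(-1-a)$. Line $i$ enters $v_i$ only through $s_{i,0}$, so (5) gives $\mathbb E[\xi_is_{i,l+1}]=k_i^l$. Consequently,
$$\mathbb Ez_i^2=1+\mathbb E\xi_i^2+2q_i(k_i)+\sum_{l<M}(l+2)q_{i,l}^2 .\tag{6}$$

The inputs $v_i$ and $v_{i+1}$ share only lines $i$ and $i+1$. In $\mathbb E[v_i(-1-a)v_{i+1}(-1-b)]$, line $i$ contributes $\gamma_{i,l}$ when $a=b+l$, and line $i+1$ contributes $\omega/2$ when $b=a+2$. Summing the geometric series, we obtain
$$2\,\mathbb E[\xi_i\xi_{i+1}]=\frac{2\gamma_i(k_i)+\omega k_{i+1}^2}{1-k_ik_{i+1}}=\omega\frac{(k_{i+1}-T_i(k_i))^2}{1-k_ik_{i+1}}-2\omega\frac{T_i(k_i)}{k_i}.\tag{7}$$
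This term enters the cost through $\mathbb Ey_i^2=1+\mathbb E(\xi_i+\xi_{i+1})^2$.

Finally,
$$\mathbb E\xi_i^2=\frac{\pi_i(k_i)}{1-k_i^2},\qquad\pi_i(x)=\sum_{t\in\mathbb Z}\mathbb E[v_i(0)v_i(t)]\,x^{|t|}.$$
By (5), $\pi_i$ is a polynomial of degree at most $2m$ that depends neither on $M$ nor on $q_1,\dots,q_d$. The numbers $\pi_i(\pm1)$ are values of the spectral density of $v_i$. They are at least one, because $v_i$ contains its own independent white noise.

**The cancellation.** Collect these terms. Apart from a constant and the bivariate sum in (3), the cost is the sum over $i$ of
$$\frac{(c_i+x^2)\pi_i(x)}{1-x^2}-2\omega\frac{T_i(x)}x+2q_i(x),\qquad x=k_i .\tag{8}$$
Here $T_d=0$, and $c_i$ is two plus the number of states $y_l$ fed by $\xi_i$. The first fraction in (8) is a polynomial of degree at most $2m$ plus
$$\frac{a_i^+}{1-x}+\frac{a_i^-}{1+x},\qquad a_i^\pm=\tfrac12(c_i+1)\pi_i(\pm1)>0 .$$
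Since $M$ is even, this expression differs by a polynomial of degree less than $M$ from
$$b_i(x)=x^M\Big(\frac{a_i^+}{1-x}+\frac{a_i^-}{1+x}\Big).$$
We can therefore choose $q_i$ so that (8) equals $b_i(x)$ for $i\ge2$, and $\tau x^2+b_1(x)$ for $i=1$. This proves (3). The derivative of $x^M/(1\mp x)$ is $x^{M-1}(M\mp(M-1)x)/(1\mp x)^2$, which has the sign of $x$.

**The sizes.** We have $\omega\le m^2$. By Proposition 2.1(c) and (5), the numbers $a_i^\pm$ and all coefficients of $\gamma_i$, $\pi_i$ and $q_i$ are bounded by $e^{O(m)}$, uniformly in $M$. This bounds the entries of $A$, and (5)–(7) give $g(0)\le e^{O(m)}n^2$. For $|x|\le\frac12$ we have $|b_i'(x)|\le e^{O(m)}M2^{-M}|x|$. Hence (4) holds for some even $M>2m$ with $M=O(m+\log(1/\varepsilon))$, which gives the bound on $n$. ∎

### 5.2 The initial sublevel set

Define $K_0$ by $k_1=\frac14$ and $k_{i+1}=T_i(k_i)$. At any point of the cube, write $r_i=k_{i+1}-T_i(k_i)$.

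**Lemma 5.4.** We have $\Delta\le2\varepsilon\bar P$. Throughout $S_0$, $|k_i|\le\frac12$ and $|r_i|\le\nu/16$ for all $i$.

*Proof.* The terms after $g(0)$ in (3) are nonnegative and vanish at $k=0$. So $\min g=g(0)$, and by (4),
$$\Delta\le\frac\tau{16}+d\varepsilon^8\le2\varepsilon\bar P=\frac\tau8\le1 .$$
On $S_0$, each of those terms is at most $\Delta$. Thus $k_1^2\le\frac18$ and $\omega r_i^2/2\le1$. The latter gives $|r_i|\le\nu/16$, and so $|k_{i+1}|\le\frac5{16}+\frac1{64}<\frac12$. ∎

To compute the gradient, define for $i<d$
$$u_i=\omega r_i\,\frac{2(1-k_ik_{i+1})+k_ir_i}{(1-k_ik_{i+1})^2},\qquad
\lambda_i=\frac{2(1-k_ik_{i+1})T_i'(k_i)-k_{i+1}r_i}{2(1-k_ik_{i+1})+k_ir_i}.\tag{9}$$
The denominator of $\lambda_i$ equals $2-k_ik_{i+1}-k_iT_i(k_i)$, which is at least $11/16$ on the whole cube. The $i$th bivariate term of (3) has derivative $u_i$ in $k_{i+1}$ and derivative $-\lambda_iu_i$ in $k_i$. With $u_0=2\tau k_1$ and $\lambda_d=u_d=0$, we obtain
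$$\partial_ig=u_{i-1}-\lambda_iu_i+b_i'(k_i),\qquad1\le i\le d.\tag{10}$$

**Lemma 5.5.** If $k\in S_0$ and $k_1\ge\frac1{12}$, then $\|\nabla g(k)\|>\varepsilon$.

*Proof.* Divide the numerator and denominator of $\lambda_i$ by $2(1-k_ik_{i+1})\ge\frac32$. Lemma 5.4 gives
$$|\lambda_i|\le\frac{(1+\nu)D_i+\nu/48}{1-\nu/48}\le(1+2\nu)D_i .$$
Put $\Lambda_1=1$ and $\Lambda_{i+1}=\lambda_i\Lambda_i$. Since every $D_i\ge3$, we have $\sum_{i=1}^d|\Lambda_i|\le\frac32\bar P$. The weighted sum of (10) telescopes:
$$\sum_{i=1}^d\Lambda_i\big(\partial_ig-b_i'(k_i)\big)=2\tau k_1\ge\tfrac83\,\varepsilon\bar P .$$
By (4), the left side is at most $\frac32\bar P(\|\nabla g\|+\varepsilon^8)$. Hence $\|\nabla g\|\ge\frac{16}9\varepsilon-\varepsilon^8>\varepsilon$. ∎

**Lemma 5.6.** Along every continuous path in $S_0$ from $K_0$ to a point with $k_1<\frac1{12}$, the total variation of $k_d$ is at least $P/10$.

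*Proof.* Call a time interval a *sweep* of $k_i$ if $k_i\ge\frac14$ at one endpoint and $k_i\le-\frac14$ at the other. Let $i<d$. During a sweep, $k_i$ reaches all $D_i+1$ nodes of level $i$, and its first visits to them occur in monotone order. By Proposition 5.2 and the bound $|r_i|\le\nu/16$, the values of $k_{i+1}$ at these times are alternately above $\frac14$ and below $-\frac14$. So every sweep of $k_i$ contains $D_i$ sweeps of $k_{i+1}$ with disjoint interiors.

The coordinate $k_1$ travels from $\frac14$ to below $\frac1{12}$, so it reaches $\lfloor D_1/3\rfloor+1$ consecutive nodes of level one. By the same argument, $k_2$ makes at least $\lfloor D_1/3\rfloor\ge D_1/5$ sweeps. By induction, $k_d$ makes at least $P/5$ sweeps with disjoint interiors. Each contributes at least $\frac12$ to its variation. ∎

*Proof of Theorem 5.1.* Use the instance of Lemma 5.3 with the initial gain above. Appendix B shows that it is benign. Part (a) follows from Lemmas 5.3 and 5.4.

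By Lemma 5.5, every $\varepsilon$-stationary gain in $S_0$ has $k_1<\frac1{12}$. Lemma 5.6 then gives the length bound in (b). A straight segment in $S_0$ contributes at most one to the variation of $k_d$, which gives the bound on the number of segments.

For (c), Lemma 3.1 shows that the polygon through the iterates lies in $S_0$. By (b), the Cauchy–Schwarz inequality and (2),
$$\frac{P^2}{100}\le\Big(\sum_{j<N}\eta_j\|\nabla g(K_j)\|\Big)^2\le2\Delta\sum_{j<N}\eta_j\le4\varepsilon\bar P\sum_{j<N}\eta_j .$$
Finally, every $S_j$ contains the origin, where $\partial_d^2g\ge2\omega$. Hence $\eta_j\le1$ for all $j$. ∎

### 5.3 Choosing the parameters

*Proof of Theorem 3.2(b).* Take $\nu=1/(4d)$, and let $D$ be the largest odd integer not exceeding $n/(8C_1d^2)$. If $C$ is large enough, then
$$D\ge3,\qquad D\ge\frac n{16C_1d^2},\qquad C_1d\,\big(D/\nu+\log(1/\varepsilon)\big)\le n .$$
Put $P_*=\min\{1/(4\varepsilon),D^{d-1}\}\ge3$.

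Some product $P$ of at least one and at most $d-1$ odd integers in $[3,D]$ lies in $[P_*/3,P_*]$. Indeed, one can pass from the single factor $3$ to $D^{d-1}$ by repeatedly appending a factor $3$ or increasing a factor by two. Each such move multiplies the product by at most three.

Apply Theorem 5.1 to these factors, with $d$ there replaced by their number plus one. We have $\bar P\le e^{1/2}P\le2P$, so the condition $\varepsilon\bar P\le\frac12$ holds. With $\eta_j=1/L$, part (c) gives
$$\frac{N_\varepsilon}L\ge\frac P{800\,\varepsilon}\ge\frac{P_*}{2400\,\varepsilon},$$
and part (b) gives at least $P_*/30$ segments. ∎

*Proof of Theorem 3.4.* Take $\nu=\delta/4$ and $D_i=D=3$. Let $d$ be the largest integer with $\varepsilon\bar P\le\frac12$. Since $3(1+2\nu)\le\frac92$, we have $d\ge2$ and $\bar P>1/(9\varepsilon)$. Also $d=O(\log(1/\varepsilon))$.

Moreover, $\bar P\le e^{2\nu(d-1)}P\le P^{1+2\nu}$, so
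$$P\ge\bar P^{\,1-2\nu}\ge\tfrac19\,\varepsilon^{-1+\delta/2}.$$
Theorem 5.1 now gives the stated sizes, at least $P^2/200$ iterations, and at least $P/10$ segments. ∎

**Remark 5.7.** The slow convergence persists when every state has its own feedback. Take $\tilde B=\tilde Q=\tilde\Sigma=I$, $\tilde R=2I$, and
$$\tilde A=\begin{pmatrix}0&A\\I&0\end{pmatrix},\qquad\tilde K=\begin{pmatrix}K'&K\\0&K''\end{pmatrix},$$
with $K\in\mathcal U$ and $K',K''$ unrestricted. The information graph then consists of two cliques joined by $d$ links.

The cost is invariant under $\tilde K\mapsto-J\tilde KJ$, where $J=\operatorname{diag}(I,-I)$. Hence (1) preserves the subspace $K'=K''=0$. On this subspace $\tilde Y=\operatorname{diag}(2Y-I,2Y)$, so the cost is $4g(K)-n$. Starting from $K'=K''=0$ and $K=K_0$, we have $\tilde L\ge4L$, and the iterates with stepsize $1/\tilde L$ are those of $g$ with the admissible stepsize $4/\tilde L$. The iteration bound in Theorem 3.4(a) therefore holds for them as well. We do not claim that this enlarged instance is benign.

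**Remark 5.8.** On a fixed instance, Theorem 3.2(a) bounds the smallest gradient norm after $N$ steps by $O(1/N)$. No larger power of $1/N$ is valid for all instances. To see this, use the network of Lemma 5.3 with $d=1$, $\tau=0$ and any even $M\ge4$. It has $M+3$ states, and
$$g(k)=g(0)+\frac{6k^M}{1-k^2}.$$
Start from $k^{(0)}\in(0,1)$. Since $0<g'(k)<Lk$ on $(0,k^{(0)}]$, the iterates with stepsize $1/L$ decrease to zero. The increments of $(k^{(j)})^{2-M}$ then tend to $6M(M-2)/L$. Thus $|g'(k^{(j)})|\asymp j^{-1-1/(M-2)}$.

## 6 Concluding Remarks

For a fixed number of free entries, we have determined the worst-case iteration count of projected gradient descent for structured LQR up to a constant factor, down to accuracies exponentially small in $n$. The rate of [2] is exact when $n^{d-1}$ is at least of order $1/\varepsilon$, and it improves to $n^{d-1}/\varepsilon$ otherwise. Convexity of the feasible set and uniqueness of the stationary point do not improve this worst case.

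Three questions remain open. The first is to close the gap between $n/d^2$ and $nd$ in the base of the exponential when $d$ grows. The second is whether the factor $n^{d-1}$ is attained with polynomially bounded data, or for arbitrarily small $\varepsilon$ at fixed $n$. The third is the best exponent for general descent methods. We have proved only that it is at least one for methods whose steps stay inside the initial sublevel set, and our bounds do not cover methods that leave this set.

## Appendix A. Proof of Proposition 5.2

Let $\operatorname{tri}$ be the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Define
$$Z(x)=\frac{1+\nu}4\operatorname{tri}(4D_ix)\qquad\text{for }|x|\le\frac{D_i+1}{4D_i},$$
and $Z(x)=0$ elsewhere. Since $D_i+1$ is even, $Z$ is continuous. It is odd, bounded by $5/16$, supported in $[-1,1]$, and $(1+\nu)D_i$-Lipschitz. At the nodes of level $i$ it takes the values $\pm(1+\nu)/4$ alternately.

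We smooth $Z$ with a kernel of Jackson type. Let $p$ be the least odd integer with $p\ge130D_i/\nu$, and put
$$F(t)=\Big(\frac{\sin(p\arcsin(t/2))}t\Big)^4,\qquad|t|\le2 .$$
This is an even, nonnegative polynomial of degree $4(p-1)\le m$. It satisfies $F(t)\le\min\{p/2,1/|t|\}^4$, and $F(t)\ge(p/\pi)^4$ for $|t|\le2/p$. Hence
$$\int_{-2}^2F\,dt\ge\frac{4p^3}{\pi^4},\qquad\int_{-2}^2|t|F\,dt\le\frac{p^2}2 .$$
Let $\hat F$ be $F$ divided by its integral over $[-2,2]$. Its first absolute moment on this interval is at most $13/p$. Set
$$T_i(x)=\int_{-1}^1Z(t)\hat F(x-t)\,dt .$$
This is an odd polynomial of degree at most $m$. For $|x|\le1$ it equals $\int_{-2}^2Z(x-t)\hat F(t)\,dt$. On $[-1,1]$ it therefore inherits the bound and the Lipschitz constant of $Z$, and
$$|T_i-Z|\le\frac{13(1+\nu)D_i}p\le\frac\nu8 .$$
The assertion about the nodes follows. ∎

## Appendix B. Uniqueness of the Stationary Point

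We show that the cost (3) is stationary only at $k=0$. On the whole cube, (9) shows that $u_i$ has the sign of $r_i$ and that $|u_i|\ge|r_i|$, for $1\le i<d$. It also gives
$$|\lambda_i|\le\tfrac{16}{11}\big(5D_i+\tfrac{21}{16}\big)\le8D_i\le D_i^3 .$$
At a stationary point, solving (10) backward from $i=d$ yields
$$u_{i-1}=-\sum_{l=i}^d\lambda_i\cdots\lambda_{l-1}\,b_l'(k_l).\tag{11}$$
Each product in (11) has magnitude at most $P^3$, and the empty product is one.

Suppose that $|k_i|>\frac12$ for some $i$, and take the largest such index. By (4) and (11),
$$|u_{i-1}+b_i'(k_i)|\le dP^3\varepsilon^8\le\varepsilon^4 .$$
However, both $u_{i-1}$ and $b_i'(k_i)$ have the sign of $k_i$, and $|u_{i-1}|\ge\min\{\tau,\frac3{16}\}\ge\varepsilon$. This is a contradiction.

Hence $\kappa=\max_i|k_i|\le\frac12$. Now (4) and (11) give $|u_{i-1}|\le\varepsilon^4\kappa$ for every $i$. Using $u_0=2\tau k_1$ and $|T_i(x)|\le D_i^2|x|$, we obtain
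$$|k_1|\le\varepsilon^3\kappa,\qquad|k_{i+1}|\le D_i^2|k_i|+\varepsilon^4\kappa .$$
Therefore $\kappa\le P^2(\varepsilon^3+d\varepsilon^4)\kappa\le2\varepsilon\kappa$, which forces $\kappa=0$.

Finally, the Hessian at the origin is the quadratic form
$$h\mapsto2\tau h_1^2+2\omega\sum_{i<d}\big(h_{i+1}-T_i'(0)h_i\big)^2,$$
which is positive definite. ∎

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *International Conference on Machine Learning*, 2018.

[2] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[3] K. Mårtensson and A. Rantzer, "Gradient methods for iterative distributed control synthesis," in *IEEE Conference on Decision and Control*, 2009.

[4] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM Journal on Control and Optimization*, vol. 59, 2021.

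[5] J. Duan, J. Li, S. E. Li, and L. Zhao, "Optimization landscape of gradient descent for discrete-time static output feedback," arXiv:2109.13132, 2021.

[6] L. Feng and Y.-H. Ni, "Accelerated optimization landscape of linear-quadratic regulator," arXiv:2307.03590, 2023.

[7] S. Talebi and M. Mesbahi, "Policy optimization over submanifolds for linearly constrained feedback synthesis," arXiv:2201.11157, 2022.

[8] H. Feng and J. Lavaei, "On the exponential number of connected components for the feasible set of optimal decentralized control problems," in *American Control Conference*, 2019.

[9] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[11] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, 2010.

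[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[13] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[14] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534, 2023.

[15] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Annales Polonici Mathematici*, vol. 127, 2021.

[16] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optimization Methods and Software*, vol. 28, 2013.

[17] J. Milnor, "On the Betti numbers of real varieties," *Proceedings of the American Mathematical Society*, vol. 15, 1964.
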